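# ESTIMABILITY OF COLOURED GAUSSIAN GRAPHICAL MODELS: A SHORT PROOF OF THE SMALLEST COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forbes and Lauritzen conjectured that the model of a coloured graph on $p$ vertices is $n$-estimable by score matching whenever it has at most $n(2p-n+1)/2$ colour classes. A recent paper of Korea Superintelligence Labs disproves this at $n=1$ with four vertices and four classes, and establishes minimality by a computer census of the coloured graphs on at most four vertices. We give a short proof by hand. The census is replaced by one lemma: if $I,A,B$ are linearly independent real symmetric matrices of order at least three, then $x,Ax,Bx$ are linearly independent for some $x$. It follows that every counterexample has at least four vertices and at least $n+3$ colour classes. The bound on the classes holds for any number of vertices, including those beyond the range of the census. We also verify the two known counterexamples by a single argument, and reprove the failure of the hereditary form of the conjecture.

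## 1. Introduction

**Linear concentration models and estimability.** A linear subspace $L$ of the space $\mathrm{Sym}_p$ of real symmetric $p\times p$ matrices defines a *linear concentration model*, consisting of the centred Gaussian laws whose inverse covariance lies in $L$. Let $K_1,\dots,K_d$ be an orthogonal basis of $L$. To a sample $X=(x^1,\dots,x^n)\in\mathbb R^{p\times n}$ attach the $d\times d$ matrix $M(X)$ with entries

$$m_{uv}(X)=\sum_{i=1}^n\langle K_ux^i,K_vx^i\rangle. \tag{1}$$

Following Forbes and Lauritzen [2], we say that $L$ is *$n$-estimable* if $\det M(X)>0$ for some $X$. This is the condition for the score matching estimator to exist almost surely from $n$ observations. By [2, Proposition 4] it requires

$$\dim L\le\beta(p,n):=\frac{n(2p-n+1)}2 \tag{2}$$

when $n<p$. Throughout, $n\ge1$.

**Coloured graphs.** Take a simple graph on $V=\{0,\dots,p-1\}$, a partition $\mathcal N$ of its vertices and a partition $\mathcal E$ of its edges. The parts are the *colour classes* of the *coloured graph* $\mathcal G=(\mathcal N,\mathcal E)$. Each class has a $0/1$ indicator matrix, with ones at the positions $(a,a)$ for its vertices $a$, or at $(a,b)$ and $(b,a)$ for its edges $ab$. The span $S(\mathcal N,\mathcal E)$ of these matrices is the RCON model of Højsgaard and Lauritzen [4]. It has dimension $|\mathcal N|+|\mathcal E|$, and it contains the identity $I$, which is the sum of the vertex indicators. We call $\mathcal G$ *uncoloured* if all its classes are singletons.

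The *Forbes–Lauritzen conjecture* [2, Section 5] asserts that (2) is sufficient for $S(\mathcal N,\mathcal E)$ to be $n$-estimable. A *counterexample* is thus a pair $(\mathcal G,n)$ whose model satisfies (2) and is not $n$-estimable.

**What is known.** Forbes and Lauritzen settled the case $n=p-1$. Gross and Sullivant [3] related the uncoloured problem to graph rigidity and found an uncoloured counterexample with $p=5$ and $n=3$. For coloured graphs, the least $n$ giving estimability is the generic completion rank, which Homs, Kuznetsova and Stolz [5] study computationally.

The theorem reproved here is due to Korea Superintelligence Labs [6]: the smallest counterexample has four vertices and four classes, occurs at $n=1$, and cannot be uncoloured. That paper gives two such examples, and shows that one of them also refutes a hereditary form of the conjecture. The examples are verified by explicit kernel vectors. Minimality comes from a census [6, Section 7] that runs finite-field rank tests on 17,783 four-vertex models, in addition to the smaller ones. As the census stops at $p=4$, it does not by itself exclude a counterexample with fewer classes on more vertices.

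In operator theory, a space that is not $1$-estimable is called *locally linearly dependent*; see [7]. Brešar and Šemrl [1] classified the three-dimensional spaces of this kind over infinite fields. Our Lemma 5.1 concerns a special case of their problem, and we prove it directly, without the classification.

**Results.** We prove the theorem of [6] in the following form.

**Theorem 1.1.**

1. *For every $p\ge4$, and in particular for $p=4$, the conjecture fails at $n=1$ for two coloured graphs with $p$ vertices and four classes. One has a single edge. The other is complete, hence connected.*
2. *The complete example also satisfies the hereditary count at $n=1$ (Definition 4.1).*
3. *Every counterexample $(\mathcal G,n)$ has $p\ge4$ and $|\mathcal N|+|\mathcal E|\ge n+3$. No counterexample with $n=1$ is uncoloured.*

*Hence the least number of vertices and the least number of classes in a counterexample are both four, and they are attained together. Every counterexample with four classes has $n=1$ and is not uncoloured.*

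The examples in parts 1 and 2 are those of [6], written for general $p$. Our contribution is the proof of part 3. Its lower bounds use nothing about the colouring except that $I\in L$. We are therefore free to change the orthonormal basis and diagonalise one matrix of the model, after which no graphs or partitions remain to be enumerated.

**Organisation.** Section 2 recalls two elementary facts, with proofs. Sections 3, 4 and 5 prove parts 1, 2 and 3 of Theorem 1.1. Section 6 states what the argument rests on, and Section 7 lists two questions it does not answer.

## 2. Preliminaries

Write $e_0,\dots,e_{p-1}$ for the standard basis of $\mathbb R^p$ and $\mathbf 1$ for their sum. A sample $X$ *separates* $L$ if the only $K\in L$ with $KX=0$ is $K=0$. Both lemmas below, and the ideas of their proofs, come from [2, Section 4.2].

**Lemma 2.1.** *$L$ is $n$-estimable if and only if some sample of size $n$ separates it. In particular, subspaces of an $n$-estimable space are $n$-estimable.*

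*Proof.* By (1), $M(X)$ is the Gram matrix of $K_1X,\dots,K_dX$. Its determinant is positive exactly when these are linearly independent. ∎

**Lemma 2.2.** *If $n\ge p$, or if $n=p-1$ and $L\ne\mathrm{Sym}_p$, then $L$ is $n$-estimable.*

*Proof.* For $n\ge p$, take a sample spanning $\mathbb R^p$. For $n=p-1$, note that the matrices $uu^{\mathsf T}$ span $\mathrm{Sym}_p$, so $uu^{\mathsf T}\notin L$ for some $u\neq0$. A symmetric matrix vanishing on $u^\perp$ is a multiple of $uu^{\mathsf T}$. Hence any basis of $u^\perp$ separates $L$. ∎

## 3. Two counterexamples at $n=1$

Let $p\ge4$ and $R=\{1,\dots,p-1\}$. Define two coloured graphs on $V$.

- $\mathcal G_1$ has vertex classes $\{0\}$, $\{1\}$, $\{2,\dots,p-1\}$, and one edge $\{0,1\}$, which forms the fourth class.
- $\mathcal G_2$ is complete. Its vertex classes are $\{0\}$ and $R$. Its edge classes are the set of edges at $0$ and the set of edges inside $R$.

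Each has four classes, and $4\le p=\beta(p,1)$. For $p=4$ they are the graphs of [6, Theorems 3.1 and 3.3].

**Theorem 3.1.** *Neither $\mathcal G_1$ nor $\mathcal G_2$ has a $1$-estimable model.*

*Proof.* Put $r=e_1$ for $\mathcal G_1$ and $r=\sum_{a\in R}e_a$ for $\mathcal G_2$. In both cases the model contains

$$e_0e_0^{\mathsf T},\qquad e_0r^{\mathsf T}+re_0^{\mathsf T},\qquad rr^{\mathsf T}. \tag{3}$$

Indeed, the first is the indicator of $\{0\}$ and the second is the indicator of the edges at $0$. The third is the indicator of $\{1\}$ in $\mathcal G_1$, and the sum of the indicators of $R$ and of the edges inside $R$ in $\mathcal G_2$.

These matrices are nonzero and have disjoint supports, so they are linearly independent. They send any $x$ to three vectors in the plane $\operatorname{span}(e_0,r)$. Some nonzero combination of them therefore annihilates $x$, and Lemma 2.1 applies. ∎

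This proves Theorem 1.1(1). For $\mathcal G_2$ the same plane appears in [6, Remark 3.4]. Having all ranges in too small a subspace is the standard trivial cause of local linear dependence [7, Section 1.1].

## 4. The hereditary strengthening

For $S\subseteq V$, let $L_S$ consist of the matrices in $L$ that vanish outside $S\times S$. For a coloured graph, $\dim L_S$ counts the classes whose indicator is supported in $S\times S$.

**Definition 4.1** ([6, Definition 6.1]). $L$ satisfies the *hereditary count at $n$* if $\dim L_S\le\beta(|S|,n)$ whenever $S\subseteq V$ and $|S|>n$.

The hereditary form of the conjecture says that this count suffices for a coloured graph to have an $n$-estimable model. Together with Theorem 3.1, the next statement refutes it.

**Proposition 4.2.** *The model of $\mathcal G_2$ satisfies the hereditary count at $n=1$.*

*Proof.* We need $\dim L_S\le|S|$ for $|S|\ge2$. For $S=V$ this reads $4\le p$. If $S\neq V$, then the class of edges at $0$ is not counted, since it touches every vertex. Nor can $S$ contain both $0$ and $R$, so either $\{0\}$ or both classes on $R$ go uncounted as well. Thus $\dim L_S\le2$. ∎

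This proves Theorem 1.1(2).

## 5. Minimality without a census

The following lemma takes the place of the enumeration. Its test vector is a combination of two eigenvectors, as in the familiar proof that a linear map preserving every line is scalar.

**Lemma 5.1.** *Let $p\ge3$, and let $I,A,B\in\mathrm{Sym}_p$ be linearly independent. Then $x,Ax,Bx$ are linearly independent for some $x\in\mathbb R^p$.*

*Proof.* After an orthogonal change of basis, $A=\operatorname{diag}(a_0,\dots,a_{p-1})$ and $B$ is still symmetric. If $B$ is diagonal too, take $x=\mathbf 1$: the three vectors are then the diagonals of $I,A,B$.

Otherwise $b_{ik}=b_{ki}\ne0$ for some $i\ne k$. Since $p\ge3$ and $A$ is not scalar, there is a third index $j$ such that $a_i,a_j,a_k$ are not all equal. Exchanging $i$ and $k$ if necessary, we have $a_j\ne a_i$. Take

$$x=e_i+te_j,\qquad\text{where } t\ne0 \text{ and } b_{ki}+tb_{kj}\ne0.$$

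Then $x$ and $Ax=a_ie_i+ta_je_j$ span the plane $\operatorname{span}(e_i,e_j)$. The vector $Bx$ lies outside this plane, because its $k$th coordinate is $b_{ki}+tb_{kj}$. ∎

So the first observation can be made to determine three parameters. Each later observation can determine at least one more.

**Proposition 5.2.** *If $p\ge3$, $I\in L$ and $\dim L\le n+2$, then $L$ is $n$-estimable.*

*Proof.* By Lemma 2.1 we may enlarge $L$ if necessary and assume $3\le\dim L\le n+2$. Lemma 5.1 gives $x^1$ such that $K\mapsto Kx^1$ has rank at least three on $L$. Its kernel has dimension at most $n-1$.

As long as some nonzero $K\in L$ annihilates all the observations chosen so far, choose the next observation outside $\ker K$. Each such choice lowers the dimension of the space of annihilating matrices. After at most $n-1$ choices the sample separates $L$, and any remaining observations can be arbitrary. ∎

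**Theorem 5.3.** *Suppose that $I\in L\subseteq\mathrm{Sym}_p$, that $\dim L\le\beta(p,n)$, and that $L$ is not $n$-estimable. Then $p\ge4$ and $\dim L\ge n+3$.*

*Proof.* Since $\beta(p,p-1)=\dim\mathrm{Sym}_p-1$, Lemma 2.2 forces $n\le p-2$. Thus $p\ge3$, and Proposition 5.2 gives $\dim L\ge n+3$. If $p=3$, then $n=1$ and $4\le\dim L\le\beta(3,1)=3$, which is impossible. ∎

*Proof of Theorem 1.1(3).* Every model $S(\mathcal N,\mathcal E)$ contains $I$, so Theorem 5.3 gives both bounds. For the last assertion we argue as in [6, Remark 3.6]. An uncoloured graph has $|\mathcal N|=p=\beta(p,1)$, so at $n=1$ condition (2) allows it no edges. Its model is then the space of diagonal matrices, which $\mathbf 1$ separates. ∎

**Remark 5.4.** The same lower bounds apply to the hereditary form. A counterexample to it has $n<p$ by Lemma 2.2, so its hereditary count includes $S=V$, which is (2). Hence $\mathcal G_2$ with $p=4$ is a smallest counterexample there too.

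**Remark 5.5.** The hypothesis $I\in L$ explains the number four. The matrices (3) already span a three-dimensional space that is not $1$-estimable. Both models of Section 3 are obtained from that space by adjoining $I$.

## 6. Verification

The proof of Theorem 1.1 uses only the spectral theorem and elementary linear algebra. It involves no machine computation and assumes no result from the references. It has not been formalised.

Theorem 1.1 contains the statement that [6] obtains by computation, its Proposition 7.1. We do not rederive the further output of that census, namely the list of all four-vertex counterexamples and the least number of classes at $(p,n)=(4,2)$. Neither enters the theorem.

## 7. Open questions

1. *The extremal graphs.* The census in [6] finds that $\mathcal G_1$ and $\mathcal G_2$ are, up to relabelling, the only counterexamples with four classes when $p=4$. Is the same true for every $p\ge5$?
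2. *One observation.* Proposition 5.2 shows that a coloured graph with at least three vertices and at most three classes has a $1$-estimable model. It does not give the combinatorial criterion for $1$-estimability, with any number of classes, that is asked for in [6, Section 9].
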